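# A Randomized Matrix Splitting Method and the Proximal Complexity of Composite Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many problems in vision and learning minimize a convex quadratic plus a separable convex function, which is handled by proximal steps on one coordinate at a time. This paper asks how many such steps a given positive definite Hessian $A\in\mathbb R^{n\times n}$ requires. The governing quantity is

$$S=\sum_{i=1}^n\sqrt{A_{ii}\,(A^{-1})_{ii}}.$$

We propose a randomized matrix splitting method that uses a precomputed $A^{-1}$ and reduces the expected squared energy-norm error by a factor $\varepsilon$ in $\lceil\frac12(S+n)\log\frac1\varepsilon\rceil$ steps. Up to a constant, $S$ is never larger than the corresponding coefficient for accelerated proximal gradient, Douglas–Rachford splitting, or primal or dual accelerated coordinate descent. It can be smaller than all of them by a factor of order $\sqrt n$. Conversely, when the coordinates are vectors of sufficiently large dimension, every adaptive randomized method needs $\frac14(S-n)\log\frac1\varepsilon$ steps in the worst case. This holds for every $A$ and every $\varepsilon\in(0,1)$. We extend both bounds to block separable terms and, up to logarithmic losses, to non-quadratic smooth terms and singular Hessians.

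## 1. Introduction

We study the composite problem

$$\min_x\ f(x)\triangleq q(x)+h(x),\qquad q(x)=\tfrac12\langle x,Ax\rangle+\langle b,x\rangle,\qquad h(x)=\sum_{i=1}^n h_i(x_i).\tag{1}$$

Here $x,b\in\mathbb R^{n\times p}$, the $i$-th row of $x$ is $x_i$, and each $h_i$ is closed, proper and convex. The matrix $A$ is symmetric and, except in Section 3.2, positive definite. The case $p=1$ includes bound constrained and $\ell_1$ regularized least squares. The case $p>1$ includes multi-task regression and the subproblems of nonnegative matrix factorization. In the latter $p$ is usually much larger than $n$, so inverting $A$ costs less than one pass over $x$.

The standard solver for (1) is the accelerated proximal gradient method [5, 14]. It takes $O(n\sqrt\kappa\log\frac1\varepsilon)$ coordinate proximal steps, where $\kappa$ is the condition number of $A$. Douglas–Rachford splitting [13] has the same bound, although it solves linear systems with $A$ exactly [10]. A general preconditioner is hard to use in either method, because the proximal operator of $h$ in a non-diagonal metric is another problem of the form (1).

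Yuan, Zheng and Ghanem [22] built their Matrix Splitting Method (MSM) on the fact that $(B+\partial h)^{-1}$ can be evaluated by forward substitution when $B$ is triangular with positive diagonal; see also [23]. They take $B$ from the lower triangle of $A$, with the aim of using the structure of the Hessian in place of a Lipschitz constant, and they ask whether the method can be accelerated. Park [17] has found the sharp one-sweep contraction factor of such successive methods. Li, Sun and Toh [11] accelerate a symmetric sweep when only one block is nonsmooth. Bassett and Barkley [4] design triangular resolvent schemes by semidefinite programming. The question behind these works is how much the structure of a given $A$ can help *any* method.

The closest upper bounds come from accelerated randomized coordinate descent [15, 9]; cyclic coordinate descent can be far slower than its randomized version [18]. For composite problems, Lin, Lu and Xiao [12] obtain $O(n\mu^{-1/2}\log\frac1\varepsilon)$ steps when $A\succeq\mu\,\mathrm{Diag}(A)$. For smooth problems, square-root sampling gives $O(\sum_i\sqrt{A_{ii}/\lambda_{\min}(A)}\,\log\frac1\varepsilon)$ steps [2, 16]. Non-diagonal metrics and leverage scores have also been combined with acceleration in the smooth case [19, 1]. The closest lower bounds are those of Woodworth and Srebro [21] for proximal queries to a finite sum, which is one particular way of coupling the terms.

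**Contributions.** Put $\sigma_i=\sqrt{A_{ii}(A^{-1})_{ii}}\ge1$ and $S=\sum_i\sigma_i$. In regression, $\sigma_i^2$ is the variance inflation factor of feature $i$.

**(a)** We propose a Randomized Matrix Splitting Method (RMSM). Once $A^{-1}$ is available, a step costs $O(np)$ operations and one ordinary proximal step. RMSM reaches expected relative squared error $\varepsilon$ after querying each $h_i$ at most $\frac12(\sigma_i+1)\log\frac1\varepsilon+1$ times on average.

**(b)** For every $A$ and for large $p$, we prove that any method needs $\frac14(\sigma_i-1)\log\frac1\varepsilon$ queries to $h_i$ in the worst case, and $\frac14(S-n)\log\frac1\varepsilon$ queries in total. The method may use randomness, adaptive orderings and unlimited computation. The upper and lower bounds on the total differ by a factor that tends to $2$ as $S/n$ grows.

**(c)** We extend the method and the lower bound to smooth terms that are strongly convex with respect to a known matrix. This gives an accelerated proximal coordinate method that accepts an arbitrary preconditioner and never evaluates a proximal operator in the preconditioned metric.

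**Notation.** We write $\langle x,y\rangle=\mathrm{tr}(x^Ty)$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_A^2=\langle x,Ax\rangle$. The unit vectors of $\mathbb R^n$ are $e_i$, and $G\triangleq A^{-1}$. The minimizer of (1) is $x^*$, and $f^*=f(x^*)$. By the Cauchy–Schwarz inequality,

$$\|x_i\|^2\le G_{ii}\|x\|_A^2,\tag{2}$$

with equality for $x=Ge_i$.

## 2. Proposed Randomized Matrix Splitting Method

A point solves (1) exactly when $-(Ax+b)_i\in\partial h_i(x_i)$ for all $i$. The $i$-th condition involves one row of $x$ and one row of the gradient, so there are two natural ways to repair it. Moving along $e_i$ leaves all other rows of $x$ unchanged. Moving along $Ge_i$ leaves all other rows of the gradient unchanged.

The first move is right if the other coordinates are fixed by their constraints, and then $q$ has curvature $A_{ii}$ in $x_i$. The second is right if they are free, and then the curvature is $1/G_{ii}$. We do not know which case we are in. We therefore use the geometric mean of the two curvatures and move equally far, in the energy norm, along both directions. Define

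$$\beta_i\triangleq\sqrt{A_{ii}/G_{ii}},\qquad \eta_i\triangleq\frac1{1+\sigma_i},\qquad\text{so that}\qquad A_{ii}=\beta_i^2G_{ii}=\beta_i\sigma_i.\tag{3}$$

> **Algorithm 1. RMSM for problem (1).**
>
> Compute $G=A^{-1}$ and choose $x^0$. For $k=0,1,2,\dots$:
>
> 1. Draw $i$, independently of the past, with probability $(1+\sigma_i)/(n+S)$.
> 2. Compute $t=\arg\min_{t}\ \frac{\beta_i}{2}\|t-x^k_i\|^2+\langle(Ax^k+b)_i,t\rangle+h_i(t)$.
> 3. Set $d=t-x_i^k$ and $x^{k+1}=x^k+\eta_i\,(e_i+\beta_iGe_i)\,d$.

Section 2.1 relates this algorithm to MSM. Section 2.2 proves its rate, and Section 2.3 proves the lower bound.

### 2.1. Relation to the Triangle Proximal Operator

Suppose that, starting from $x$, the indices drawn are $1,2,\dots,n$. Collect the $n$ values of $t$ and of $d$ as the rows of two matrices, again called $t$ and $d$. Let $L$ and $L'$ be the strictly lower triangles of $A$ and $G$, and let $\Lambda=\mathrm{Diag}(\beta_i)$ and $H=\mathrm{Diag}(\eta_i)$. Steps 2 and 3 give

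$$t=x+(I+L'\Lambda H)d,\qquad 0\in(\Lambda+LH)d+Ax+b+\partial h(t).$$

Eliminating $d$, we obtain

$$t=(B+\partial h)^{-1}(-Cx-b),\qquad B=(\Lambda+LH)(I+L'\Lambda H)^{-1},\qquad C=A-B.$$

This is the triangle proximal operator of [22], for a triangular matrix built from both $A$ and $A^{-1}$. The next iterate is the linear correction $x+(I+G\Lambda)Hd$. Our analysis requires independent random indices, and Section 4.1 shows that sweeps in a fixed order cannot achieve the same bound.

### 2.2. Convergence Analysis

Write $r^k\triangleq x^k-x^*$. As in the analyses of Peaceman–Rachford splitting [13] and Point-SAGA [7], the main tool is the monotonicity of $\partial h_i$.

**Lemma 1.** *If index $i$ is drawn at step $k$, then*

$$\|r^{k+1}\|_A^2\le\|r^k\|_A^2-2\eta_i\langle r^k_i,(Ar^k)_i\rangle.$$

*Proof.* Put $r=r^k$. We have $-(Ax^k+b)_i-\beta_id\in\partial h_i(t)$ and $-(Ax^*+b)_i\in\partial h_i(x_i^*)$. Since $t-x_i^*=r_i+d$, monotonicity gives

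$$\langle(Ar)_i+\beta_id,\ r_i+d\rangle\le0.\tag{4}$$

By (3),

$$\|e_i+\beta_iGe_i\|_A^2=A_{ii}+2\beta_i+\beta_i^2G_{ii}=2\beta_i/\eta_i.$$

Therefore

$$\begin{aligned}\|r^{k+1}\|_A^2-\|r\|_A^2&=2\eta_i\langle(Ar)_i+\beta_ir_i,\ d\rangle+2\eta_i\beta_i\|d\|^2\\&=2\eta_i\langle(Ar)_i+\beta_id,\ r_i+d\rangle-2\eta_i\langle r_i,(Ar)_i\rangle,\end{aligned}$$

and (4) finishes the proof. ∎

The term $\langle r_i,(Ar)_i\rangle$ can be negative, so a single step may increase the error. However, these terms sum over $i$ to $\|r\|_A^2$, and the sampling rule gives them equal weight.

**Theorem 1 (Convergence Rate).** *For every $p$, $b$, $h$ and $x^0$, Algorithm 1 satisfies*

$$\mathbb E\|x^k-x^*\|_A^2\le\Big(1-\frac{2}{n+S}\Big)^k\|x^0-x^*\|_A^2,$$

*and $x^k\to x^*$ almost surely. For $\varepsilon\in(0,1)$, the factor on the right is at most $\varepsilon$ after $\lceil\frac12(S+n)\log\frac1\varepsilon\rceil$ steps. In expectation, at most $\frac12(\sigma_i+1)\log\frac1\varepsilon+1$ of these steps use $h_i$.*

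*Proof.* The probability of index $i$, multiplied by $\eta_i$, equals $1/(n+S)$. Lemma 1 gives

$$\mathbb E\big[\|r^{k+1}\|_A^2\,\big|\,x^k\big]\le\|r^k\|_A^2-\frac2{n+S}\sum_i\langle r_i^k,(Ar^k)_i\rangle=\Big(1-\frac2{n+S}\Big)\|r^k\|_A^2.$$

This proves the rate. It follows that $\sum_k\|r^k\|_A^2$ has finite expectation, so $r^k\to0$ almost surely. The counts follow from $1-a\le e^{-a}$ and the sampling probabilities. ∎

The iterates need not lie in the domain of $h$. One final proximal gradient step produces a feasible point with a small objective gap. We state this for a general smooth term, for later use.

**Lemma 2.** *Let $F$ be convex and differentiable, with constants $L_i>0$ such that*

$$F(x+e_id)\le F(x)+\langle\nabla_iF(x),d\rangle+\tfrac{L_i}2\|d\|^2\quad\text{for all }x,\ i\text{ and rows }d.\tag{5}$$

*Put $S_L=\sum_i\sqrt{L_iG_{ii}}$ and $\Gamma=S_L\,\mathrm{Diag}(\sqrt{L_i/G_{ii}})$. Then, for all $x$ and $v$,*

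$$F(x+v)-F(x)-\langle\nabla F(x),v\rangle\le\tfrac12\|v\|_\Gamma^2\le\tfrac12S_L^2\|v\|_A^2.\tag{6}$$

*If $x^*$ minimizes $F+h$ and $\hat x=\arg\min_y\langle\nabla F(x),y\rangle+\frac12\|y-x\|_\Gamma^2+h(y)$, then*

$$(F+h)(\hat x)-(F+h)(x^*)\le\tfrac12S_L^2\|x-x^*\|_A^2.$$

*Proof.* Let $\pi_i=\sqrt{L_iG_{ii}}/S_L$, and write $x+v=\sum_i\pi_i(x+e_iv_i/\pi_i)$. Convexity and (5) give the first inequality of (6), since $\Gamma_{ii}=L_i/\pi_i$. The second follows from (2) and $\sum_i\Gamma_{ii}G_{ii}=S_L^2$.

The point $\hat x$ minimizes the model $F(x)+\langle\nabla F(x),y-x\rangle+\frac12\|y-x\|_\Gamma^2+h(y)$, which majorizes $F+h$. By convexity, the value of the model at $x^*$ is at most $(F+h)(x^*)+\frac12\|x^*-x\|_\Gamma^2$. Now apply the second inequality of (6). ∎

**Theorem 2 (Iteration Complexity).** *Let $x^0\in\mathrm{dom}\,h$ and $\varepsilon\in(0,1)$. Run $\lceil\frac12(S+n)\log(S^2/\varepsilon)\rceil$ steps of Algorithm 1, followed by the step of Lemma 2 with $F=q$ and $L_i=A_{ii}$, which uses each $h_i$ once. Then*

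$$\mathbb Ef(\hat x)-f^*\le\varepsilon\,(f(x^0)-f^*).$$

*Proof.* Here $S_L=S$. Combine Lemma 2, Theorem 1 and $\frac12\|r^0\|_A^2\le f(x^0)-f^*$. ∎

Four comments compare $S$ with the known bounds.

**(1)** The numbers $\sigma_i$ are unchanged by diagonal rescaling of $A$, and by replacing $A$ with $A^{-1}$, which is the Hessian of the dual of (1).

**(2)** If $\Delta$ is diagonal and $0\prec\Delta\preceq A$, then $G_{ii}\le1/\Delta_{ii}$, so

$$S\le\sum_i\sqrt{A_{ii}/\Delta_{ii}}.\tag{7}$$

The choices $\Delta=\mu\,\mathrm{Diag}(A)$ and $\Delta=\lambda_{\min}(A)I$ give the coefficients of [12] and [2, 16]. By the first comment, the same comparison holds when these methods are applied to the dual.

**(3)** The Kantorovich inequality gives $S\le\frac n2(\sqrt\kappa+1/\sqrt\kappa)$. This holds with the condition number $\kappa$ of any diagonal rescaling of $A$.

**(4)** The Cauchy–Schwarz inequality gives $S\le\sqrt{\mathrm{tr}A\cdot\mathrm{tr}A^{-1}}$. Thus both ends of the spectrum enter only through averages.

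### 2.3. Lower Bound Analysis

We first fix the class of methods. The rows are partitioned into *groups*, which are single rows except in Section 3.3. A *query* names a group $J$ and a finite strongly convex function $\psi$, and returns

$$\arg\min_{x_J}\ \psi(x_J)+\sum_{i\in J}h_i(x_i).$$

This includes proximal steps with any step size or metric. A *method* knows $A$ and $b$, and learns about $h$ only through queries. It chooses its queries and its output $\hat x$ as measurable functions of a random seed and the earlier answers.

Let $\mathcal H_p(A)$ be the class of instances in which $b=0$, each $h_i$ is the indicator function of a nonempty compact convex subset of $\mathbb R^p$, and $\|x^*\|_A\le1$.

For a nonempty set $P$ of rows, let $\Pi_P$ be the projection that sets the other rows to zero, and define

$$\sigma(P)\triangleq\max_{0\ne v\in\mathbb R^n}\frac{\|\Pi_Pv\|_A}{\|v\|_A},\qquad\gamma(P)\triangleq\frac{\sigma(P)-1}{\sigma(P)+1}.$$

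By (2), $\sigma(\{i\})=\sigma_i$. If $P$ is a union of groups, each query lies either in $P$ or in its complement $P^c$. List the sides of the successive queries, with an extra $P^c$ at the start. The number of changes of side in this list is the number of *crossings* of $P$.

The hard instance is a chain of which each crossing reveals one link. Chains go back to the classical lower bounds [14], and dividing their links between two parties is an idea of Arjevani and Shamir [3]. Hiding them by a random rotation and slack constraints follows Woodworth and Srebro [21]. Here the chain is fitted to the given matrix, and chains for different sets $P$ are superposed.

**Lemma 3.** *Let $\sigma(P)>1$, $\gamma=\gamma(P)$ and $m\ge1$. Put $P_l=P$ for even $l$ and $P_l=P^c$ for odd $l$. There is a vector $c\in\mathbb R^n$ with the following property. Let $Z=(z_0,\dots,z_{m-1})\in\mathbb R^{n\times m}$ minimize $\|Z\|_A$ subject to*

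$$(\mathrm C_0)\quad z_0=c\ \text{ on }P_0,\qquad\qquad(\mathrm C_l)\quad z_l=z_{l-1}\ \text{ on }P_l\quad(1\le l<m).$$

*Then $\|Z\|_A=1$, and $\sum_{l\ge K}\|z_l\|_A^2\ge\gamma^K-\gamma^m$ for $0\le K\le m$.*

*Proof.* Let $v$ and $u$ maximize $-u^TAv$ among vectors of unit $A$-norm supported on $P$ and $P^c$, respectively. Call the maximum $\rho$. For a unit vector $v'$ supported on $P$, its squared $A$-distance to the vectors supported on $P^c$ is one minus its largest squared correlation with them. Hence $\sigma(P)^{-2}=1-\rho^2$, and $0<\rho<1$.

Write $\rho=1/\cosh s$ with $s>0$. Then $\tanh s=1/\sigma(P)$ and $e^{-2s}=\gamma$. Let $w_l=v$ for even $l$ and $w_l=u$ for odd $l$. The Lagrange conditions for $u$ and $v$ say that

$$Aw_{l\pm1}=-\rho Aw_l\quad\text{on }P_l.\tag{8}$$

Put $a_l=\cosh((m-l)s)$, $c=a_0v$ and $z_l=a_lw_l+a_{l+1}w_{l+1}$. These columns satisfy the constraints.

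Every feasible perturbation has columns $\xi_l+\xi_{l+1}$, where $\xi_0=0$ and $\xi_l$ is supported on $P_l$ for $1\le l\le m$. So $Z$ is optimal if $A(z_{l-1}+z_l)=0$ on $P_l$ for $1\le l<m$, and $Az_{m-1}=0$ on $P_m$. By (8), these conditions follow from the identities

$$2a_l=\rho(a_{l-1}+a_{l+1}),\qquad a_m=\rho a_{m-1}.$$

The addition formula for $\cosh$ gives

$$\begin{aligned}\|z_l\|_A^2&=a_l(a_l-\rho a_{l+1})+a_{l+1}(a_{l+1}-\rho a_l)\\&=\tfrac12\tanh s\,\big[\sinh(2(m-l)s)-\sinh(2(m-l-1)s)\big].\end{aligned}$$

The sum telescopes, and so

$$\frac{\sum_{l\ge K}\|z_l\|_A^2}{\|Z\|_A^2}=\frac{\sinh(2(m-K)s)}{\sinh(2ms)}=\frac{\gamma^K-\gamma^{2m-K}}{1-\gamma^{2m}}\ge\gamma^K-\gamma^m.$$

Rescaling $c$ makes $\|Z\|_A=1$. ∎

**Lemma 4.** *Let $P^1,\dots,P^\nu$ be unions of groups with $\sigma(P^j)>1$, and let $\omega_1,\dots,\omega_\nu$ be positive weights with sum $1$. Fix $N\ge1$ and $\delta>0$. For all sufficiently large $p$, there is a random instance in $\mathcal H_p(A)$ on which every method with at most $N$ queries satisfies*

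$$\mathbb E\|\hat x-x^*\|_A^2\ge\mathbb E\sum_j\omega_j\gamma(P^j)^{K_j}-\delta,$$

*where $K_j$ is the number of crossings of $P^j$ made by the method.*

*Proof.* (i) *The instance.* Put $\zeta=\delta/8$, and choose $m\ge N$ with $\gamma(P^j)^m\le\zeta$ for all $j$. Take the chain of Lemma 3 for each $P^j$, scale it by $\sqrt{\omega_j}$, and place the chains side by side. This gives constraints on matrices with $M=\nu m$ columns. Their solution $Z^0$ of least $A$-norm has $\|Z^0\|_A=1$. Each constraint is a family of scalar equations, and each equation involves only one row.

Relax every scalar equation by allowing an absolute error of $2\alpha$, and let $Z^\alpha$ be the new solution of least norm. Then $\|Z^\alpha\|_A\le1$. Every cluster point as $\alpha\downarrow0$ satisfies the exact constraints and has norm at most $1$, so it equals $Z^0$. Fix $\alpha>0$ with $\|Z^\alpha-Z^0\|_A\le\zeta$.

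Let $Q\in\mathbb R^{p\times M}$ be a uniformly random matrix with orthonormal columns, and put $R=\lambda_{\min}(A)^{-1/2}$. Let $h_i$ be the indicator function of

$$\mathcal K_i=\{y\in\mathbb R^{1\times p}:\ \|y\|\le R,\ \ yQ\text{ satisfies the relaxed constraints of row }i\}.$$

The matrix $Z^\alpha Q^T$ is feasible, and every feasible $x$ has $\|x\|_A\ge\|xQ\|_A\ge\|Z^\alpha\|_A$. Thus $x^*=Z^\alpha Q^T$, and the instance lies in $\mathcal H_p(A)$.

(ii) *A simulated run.* Run the method with the following modified answers. At a given query, let $k_j$ be the number of crossings of $P^j$ so far, including this query. Answer the query after dropping, for each $j$, the constraints $(\mathrm C_l)$ of chain $j$ with $l>k_j$. Call the column of $Q$ belonging to position $l$ of chain $j$ *hidden* as long as $l\ge k_j$.

The query lies in $P^j$ exactly when $k_j$ is odd. So the constraints $(\mathrm C_l)$ of chain $j$ that act on the queried rows have $l\not\equiv k_j\pmod2$. The retained ones have $l\le k_j-1$ and involve no hidden column. Each dropped one has $l\ge k_j+1$, and reads $|yg-yg'|\le2\alpha$ for two hidden columns $g,g'$. In particular, the simulated run makes no use of a column while it is hidden.

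(iii) *The simulation is usually exact.* Fix a column $g$, and condition on the seed and the other columns. Then $g$ is uniform on the unit sphere of a subspace of dimension $p'=p-M+1$. By (ii), the conditioning determines the simulated run for as long as $g$ is hidden, and also when that period ends.

Every row $y$ of a simulated answer has norm at most $R$. For each query number and each row, Markov's inequality gives

$$\Pr\big[g\text{ is hidden and }|yg|>\alpha\big]\le\frac{R^2}{\alpha^2p'}.$$

For the simulated output it gives

$$\Pr\big[g\text{ is hidden at the end and }\|\hat xg\|_A^2>\zeta^2\|\hat x\|_A^2/M\big]\le\frac{M}{\zeta^2p'}.$$

There are at most $M(nN+1)$ such events, and $M,\alpha,R$ do not depend on $p$. So for large $p$, none of them occurs with probability at least $1-\zeta$.

In that case every simulated answer satisfies the dropped constraints. It minimizes $\psi$ over a larger set and belongs to the true set, so it is the true answer. By induction over the queries, the simulated and true runs coincide.

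(iv) *The error.* Suppose that none of the events occurs. Let the subscript $\mathrm{hid}$ select the columns still hidden at the end. Since $K_j\le N\le m$, Lemma 3 gives

$$1\ge\|Z^0_{\rm hid}\|_A^2\ge W-\zeta,\qquad W\triangleq\sum_j\omega_j\gamma(P^j)^{K_j}\le1.$$

If $\|\hat x\|_A>2$, then $\|\hat x-x^*\|_A^2\ge1\ge W$. Otherwise $\|\hat xQ_{\rm hid}\|_A\le2\zeta$, and

$$\|\hat x-x^*\|_A\ge\|\hat xQ_{\rm hid}-Z^\alpha_{\rm hid}\|_A\ge\|Z^0_{\rm hid}\|_A-3\zeta.$$

In both cases $\|\hat x-x^*\|_A^2\ge W-7\zeta$. The exceptional event costs at most another $\zeta$ in expectation. ∎

**Theorem 3 (Lower Bound).** *Fix $A\succ0$, $N\ge1$ and $\delta>0$. For all sufficiently large $p$, the following statements hold for every method that makes at most $N$ queries.*

*(i) Let $\mathcal I$ be a set of rows with $S_{\mathcal I}\triangleq\sum_{i\in\mathcal I}(\sigma_i-1)>0$. Suppose that, on every instance of $\mathcal H_p(A)$, the expected number of queries to rows in $\mathcal I$ is at most $N_{\mathcal I}$. Then some instance of $\mathcal H_p(A)$ has*

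$$\mathbb E\|\hat x-x^*\|_A^2\ge\exp(-4N_{\mathcal I}/S_{\mathcal I})-\delta.$$

*(ii) Suppose that the queries form $K$ forward or backward sweeps through a fixed ordering of the rows. Let $P$ be an initial segment of that ordering with $\sigma(P)>1$. Then some instance of $\mathcal H_p(A)$ has*

$$\mathbb E\|\hat x-x^*\|_A^2\ge\exp\big(-4K/(\sigma(P)-1)\big)-\delta.$$

*Proof.* We use $\gamma(P)=(1+\frac2{\sigma(P)-1})^{-1}\ge\exp(-\frac2{\sigma(P)-1})$.

(i) Apply Lemma 4 to the sets $\{i\}$ with $i\in\mathcal I$ and $\sigma_i>1$, with weights $\omega_i=(\sigma_i-1)/S_{\mathcal I}$. If row $i$ is queried $N_i$ times, then $\{i\}$ is crossed at most $2N_i$ times. Jensen's inequality, applied to the weights and to the expectation, gives

$$\mathbb E\sum_i\omega_i\exp\Big(-\frac{4N_i}{\sigma_i-1}\Big)\ge\exp\Big(-\frac{4\,\mathbb E\sum_iN_i}{S_{\mathcal I}}\Big)\ge\exp\Big(-\frac{4N_{\mathcal I}}{S_{\mathcal I}}\Big).$$

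The claimed bound thus holds on average over the random instance, and hence for some instance.

(ii) The set $P$ is crossed at most $2K$ times. Apply Lemma 4 to $P$ alone. ∎

Let $N(A,\varepsilon)$ be the least $N$ such that, for every $p$, some method with at most $N$ queries achieves $\mathbb E\|\hat x-x^*\|_A^2\le\varepsilon$ on all instances of (1) with $\|x^*\|_A\le1$.

**Theorem 4 (Proximal Complexity).** *For every positive definite $A$ and every $\varepsilon\in(0,1)$,*

$$\frac{S-n}{4}\log\frac1\varepsilon\ \le\ N(A,\varepsilon)\ \le\ \Big\lceil\frac{S+n}{2}\log\frac1\varepsilon\Big\rceil.$$

*Proof.* The upper bound is Theorem 1 with $x^0=0$. The lower bound is trivial if $S=n$. Otherwise apply Theorem 3(i) to all rows and let $\delta\downarrow0$. ∎

Apart from rounding, the two sides differ by a factor of at most $6$ when $S\ge2n$. When $S<2n$, RMSM needs only $\frac32\log\frac1\varepsilon$ steps per coordinate on average.

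The choice $\mathcal I=\{i\}$ shows that $h_i$ must be queried $\frac14(\sigma_i-1)\log\frac1\varepsilon$ times, however large the fixed budget for the other terms is. Extra work on some terms therefore cannot substantially reduce the work on another. RMSM is near-optimal for all $n$ counts at once.

The lower bound concerns large $p$, and we do not claim it for $p=1$. In fixed dimension, cutting-plane methods with expensive iterations have oracle complexity that depends only logarithmically on the conditioning; see [8].

## 3. Extensions

This section relaxes three assumptions made in (1).

### 3.1. When q is not Quadratic

Consider $f=q+\varphi+h$, where $\varphi$ is convex, differentiable, and satisfies (5) with constants $\ell_i\ge0$. This covers every $F$ that satisfies (5) and for which $F-\frac12\|\cdot\|_A^2$ is convex, with $\ell_i=L_i-A_{ii}$. It also covers a quadratic whose Hessian is too expensive to invert. Then $A$ can be any positive definite preconditioner, scaled to lie below the Hessian. Define

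$$\tilde S\triangleq\sum_i\sqrt{(A_{ii}+\ell_i)G_{ii}}.$$

In this subsection the parameters are

$$\beta_i=\sqrt{\frac{A_{ii}+2\ell_i}{G_{ii}}},\qquad\eta_i=\frac1{1+\sqrt{(A_{ii}+2\ell_i)G_{ii}}},\qquad\tau=\frac2{\sum_i\eta_i^{-1}}.$$

They satisfy $2/(n+\sqrt2\tilde S)\le\tau\le1$. We evaluate $\nabla\varphi$ along a second, averaged sequence, as in Nesterov's methods [14, 15]. The potential in the proof resembles that of the triple momentum method [20].

> **Algorithm 2. RMSM with an additional smooth term.**
>
> Set $y^0=x^0$. For $k=0,1,2,\dots$:
>
> 1. Set $u=(1-\tau)y^k+\tau x^k$, and draw $i$ independently with probability $\tau/(2\eta_i)$.
> 2. Compute $t=\arg\min_t\ \frac{\beta_i}2\|t-x_i^k\|^2+\langle(Ax^k+b)_i+\nabla_i\varphi(u),t\rangle+h_i(t)$.
> 3. Set $d=t-x_i^k$, $\ x^{k+1}=x^k+\eta_i(e_i+\beta_iGe_i)d$, and $y^{k+1}=u+2\eta_ie_id$.

**Theorem 5 (Complexity with a General Smooth Term).** *(i) Algorithm 2 uses one partial gradient and one proximal step per iteration, and satisfies*

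$$\mathbb E\|x^k-x^*\|_A^2\le\tilde S^2\Big(1-\frac2{n+\sqrt2\tilde S}\Big)^k\|x^0-x^*\|_A^2.$$

*(ii) Let $\tilde S>n$, and fix $N$, $N'$ and $\delta>0$. Let $p$ be sufficiently large. For every method that makes at most $N$ queries to the $h_i$ and at most $N'$ evaluations of $(\varphi,\nabla\varphi)$, there is an instance with $\|x^*\|_A\le1$ and*

$$\mathbb E\|\hat x-x^*\|_A^2\ge\tilde S^{-2}\Big(\exp\Big(-\frac{4N}{\tilde S-n}\Big)-\delta\Big).$$

*In particular, if $\tilde S\ge2n$ and $\varepsilon\le\tilde S^{-4}$, the worst-case number of proximal steps needed over all $p$ is $\Theta(\tilde S\log\frac1\varepsilon)$, with absolute constants.*

*Proof.* (i) Define

$$D(y)=\varphi(y)-\varphi(x^*)-\langle\nabla\varphi(x^*),y-x^*\rangle\ge0,\qquad V^k=D(y^k)+\|r^k\|_A^2.$$

Put $r=r^k$ and $w=\nabla D(u)$. Monotonicity of $\partial h_i$ now gives

$$\langle(Ar)_i+w_i+\beta_id,\ r_i+d\rangle\le0.\tag{9}$$

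By (5) and direct expansion,

$$\begin{aligned}D(y^{k+1})&\le D(u)+2\eta_i\langle w_i,d\rangle+2\ell_i\eta_i^2\|d\|^2,\\ \|r^{k+1}\|_A^2&=\|r\|_A^2+2\eta_i\langle(Ar)_i+\beta_ir_i,d\rangle+\eta_i^2(A_{ii}+2\beta_i+\beta_i^2G_{ii})\|d\|^2.\end{aligned}$$

The two coefficients of $\|d\|^2$ sum to $2\eta_i\beta_i$. Adding the two lines and using (9), we obtain

$$V^{k+1}\le D(u)+\|r\|_A^2-2\eta_i\langle r_i,(Ar)_i+w_i\rangle.$$

The conditional expectation of the right side is $D(u)-\tau\langle w,r\rangle+(1-\tau)\|r\|_A^2$. Since $u-\tau r=(1-\tau)y^k+\tau x^*$, convexity gives

$$D(u)-\tau\langle w,r\rangle\le D(u-\tau r)\le(1-\tau)D(y^k).$$

Hence $\mathbb EV^k\le(1-\tau)^kV^0$. Finally, (6) applied to $F=q+\varphi$ at $x^*$ gives $V^0\le\tilde S^2\|r^0\|_A^2$.

(ii) Add a row $x_i'$ for each $i$ with $\ell_i>0$. Let $\hat A$ be the positive definite matrix of the form

$$\|(x,x')\|_{\hat A}^2=\|x\|_A^2+\sum_i\ell_i\|x_i-x_i'\|^2.$$

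For an original row $i$, we have $\hat A_{ii}=A_{ii}+\ell_i$. Minimizing over $x'$ leaves $\|x\|_A^2$, so $(\hat A^{-1})_{ii}=G_{ii}$.

Take an instance of $\mathcal H_p(\hat A)$, with sets $\mathcal K_i$ for the original rows and $\mathcal K_i'$ for the new ones. Eliminating $x'$ gives a problem of the present type, with

$$\varphi(x)=\sum_i\tfrac{\ell_i}2\,\mathrm{dist}(x_i,\mathcal K_i')^2.$$

This function satisfies (5) with constants $\ell_i$, and the minimizer has $\|x^*\|_A\le1$. An evaluation of $(\varphi,\nabla\varphi)$ takes one projection onto each $\mathcal K_i'$.

A method for the reduced problem therefore gives a method for $\hat A$. It makes at most $N+n(N'+1)$ queries, at most $N$ of them to original rows, and outputs $\hat x$ together with $\hat x_i'=\mathrm{proj}_{\mathcal K_i'}\hat x_i$. The map $I-\mathrm{proj}_{\mathcal K'_i}$ is nonexpansive. By (2), the squared $\hat A$-error of this output is at most

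$$\Big(1+\sum_i\ell_iG_{ii}\Big)\|\hat x-x^*\|_A^2\le\tilde S^2\|\hat x-x^*\|_A^2.$$

Apply Theorem 3(i) to $\hat A$, with $\mathcal I$ the set of original rows. ∎

As in Theorem 2, Lemma 2 turns part (i) into a bound on the objective gap.

### 3.2. When A is Singular

Let $A\succeq0$ in (1), and write $S_\theta$ for the quantity $S$ of the matrix $A+\theta I$.

**Theorem 6 (Complexity without Strong Convexity).** *Fix $R,\varepsilon>0$ and put $\theta=\varepsilon/R^2$. Consider the instances that have a minimizer with $\|x^*\|\le R$. The accuracy $\mathbb Ef(\hat x)-f^*\le\varepsilon$ can be reached with*

$$n+\big\lceil S_\theta\log\big(S_\theta^2(1+\|A\|_2/\theta)\big)\big\rceil$$

*queries. For sufficiently large $p$, it cannot be guaranteed with fewer than $\frac14(S_\theta/\sqrt8-n)$ queries.*

*Proof.* The minimizer of $f_\theta=f+\frac\theta2\|\cdot\|^2$ has norm at most $R$, and $\min f_\theta\le f^*+\varepsilon/2$. Run $k$ steps of Algorithm 1 on $f_\theta$ from $0$, followed by the step of Lemma 2. The expected gap in $f_\theta$ is at most

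$$\tfrac12S_\theta^2\,e^{-k/S_\theta}(\|A\|_2+\theta)R^2.$$

This is at most $\varepsilon/2$ for the stated count, which proves the upper bound.

For the lower bound, we may assume $S_\theta/\sqrt8>n$. Put $A'=A+8\theta I$. From $A+\theta I\preceq A'\preceq8(A+\theta I)$ we get $S_{8\theta}\ge S_\theta/\sqrt8$.

Take the instances of $\mathcal H_p(A')$ and scale their sets by $\sqrt{8\varepsilon}$. Their minimizers have norm at most $R$. Moving the term $4\theta\|x_i\|^2$ into $h_i$ makes them instances for $A$, and a query to the new $h_i$ is a query to the old one with a different $\psi$.

With at most $\frac14(S_{8\theta}-n)$ queries, Theorem 3(i) gives an instance with

$$\mathbb Ef(\hat x)-f^*\ge\tfrac12\mathbb E\|\hat x-x^*\|_{A'}^2\ge4\varepsilon(e^{-1}-\delta).$$

For $\delta=0.1$, this exceeds $\varepsilon$. ∎

### 3.3. When h is Block Separable

Let $h(x)=\sum_Jh_J(x_J)$, where $J$ runs over the groups of an arbitrary partition of the rows. A query now minimizes $\psi+h_J$.

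**Theorem 7 (Complexity for Blocks).** *Theorems 1, 3(i) and 4 remain valid with rows replaced by groups, $\sigma_i$ by $\sigma(J)$, $n$ by the number of groups, and Steps 2 and 3 of Algorithm 1 by (10) below.*

*Proof.* Let $U$ consist of the columns $e_i$ with $i\in J$, and put

$$T=G_{JJ}^{1/2}A_{JJ}G_{JJ}^{1/2},\qquad\Lambda=G_{JJ}^{-1/2}\,T^{1/2}\,G_{JJ}^{-1/2}.$$

The least value of $\|v\|_A^2$ for given $v_J$ is $v_J^T(G_{JJ})^{-1}v_J$, so $\sigma(J)^2=\lambda_{\max}(T)$. Hence $\Lambda G_{JJ}\Lambda=A_{JJ}\preceq\sigma(J)\Lambda$. With $\eta=1/(1+\sigma(J))$, define the step by

$$0\in\Lambda d+(Ax^k+b)_J+\partial h_J(x_J^k+d),\qquad x^{k+1}=x^k+\eta(U+GU\Lambda)d.\tag{10}$$

This is one query, in the metric $\Lambda$. We have

$$\|(U+GU\Lambda)d\|_A^2=2\langle d,(A_{JJ}+\Lambda)d\rangle\le\tfrac2\eta\langle d,\Lambda d\rangle.$$

The proof of Lemma 1 therefore applies with $\Lambda$ in place of $\beta_i$, and Theorem 1 follows. For the lower bounds, repeat the proof of Theorem 3(i), applying Lemma 4 to the groups $J$ with $\sigma(J)>1$. ∎

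## 4. Examples

This section evaluates the bounds analytically on two families of matrices.

### 4.1. Outliers at Both Ends of the Spectrum

Let $n>4$ be even, and put $u=n^{-1/2}(1,1,\dots,1)^T$ and $v=n^{-1/2}(1,-1,\dots,1,-1)^T$. Consider

$$A=I+(n-1)uu^T-(1-\tfrac1n)vv^T.$$

Its eigenvalues are $n$, $1/n$ and $1$, and its inverse is obtained by exchanging $u$ and $v$. Thus $A_{ii}=G_{ii}=1+(1-1/n)^2$, and $S<2n$. We compare this with three alternatives.

First, $u^T\Delta u=v^T\Delta v=\mathrm{tr}\Delta/n$ for every diagonal $\Delta$. So every diagonal rescaling of $A$ has condition number at least $n^2$.

Second, $0\prec\Delta\preceq A$ forces $\mathrm{tr}\Delta\le1$. The right side of (7) is then at least $n^{3/2}$, by convexity. The same holds for the dual.

Third, let $P$ be any set of $n/2$ rows. The component of $\Pi_Pv$ orthogonal to $v$ has squared length $1/4$, so $\|\Pi_Pv\|_A^2\ge1/4$. Since $\|v\|_A^2=1/n$, we get $\sigma(P)\ge\sqrt n/2$, and Theorem 3(ii) applies.

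| Method | Proximal steps, divided by $\log\frac1\varepsilon$ |
|---|---|
| Accelerated proximal gradient or Douglas–Rachford, best diagonal metric | standard guarantee of order $n^2$ |
| Accelerated coordinate descent, primal or dual, best diagonal metric | standard guarantee of order $n^{3/2}$ |
| Any method made of full sweeps in a fixed order (worst case, large $p$) | at least $\frac n4(\frac{\sqrt n}2-1)$ |
| RMSM | at most $\frac32n$, up to rounding |

The third row covers MSM with any triangular matrix, relaxation, momentum or extrapolation.

### 4.2. Randomly Perturbed Least Squares

Let $A=Y^TY$ with $Y=Y_0+sE\in\mathbb R^{m\times n}$. Here $m\ge n+2$, $s>0$, the entries of $Y_0$ lie in $[-1,1]$, and $E$ has independent standard Gaussian entries.

The number $1/G_{ii}$ is the squared distance from column $i$ of $Y$ to the span of the other columns. Given those columns, it is $s^2$ times a noncentral $\chi^2$ variable with $m-n+1$ degrees of freedom, which stochastically dominates the central one. Hence $\mathbb EG_{ii}\le1/(s^2(m-n-1))$. Since $\mathbb EA_{ii}\le m(1+s^2)$, the Cauchy–Schwarz inequality gives

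$$\mathbb E\,S\le n\sqrt{(1+s^{-2})\frac{m}{m-n-1}}.$$

For $Y_0=0$, $s=1$ and $m=n+2$, the condition number $\kappa$ of $A$ is typically of order $n^2$; see [6]. RMSM then needs $O(\sqrt n\log\frac1\varepsilon)$ steps per coordinate, which corresponds to $\kappa^{1/4}$ in place of $\sqrt\kappa$. The same bound holds when the entries have a common nonzero mean, as in the running example of [22], although such a mean creates a very large eigenvalue.

## 5. Conclusions and Future Work

For a known positive definite Hessian and vector coordinates of large dimension, the number of proximal steps required by (1) is governed by the square roots of the variance inflation factors. A randomized matrix splitting built from $A$ and $A^{-1}$ attains the corresponding upper bound in every dimension, including the scalar case.

Several questions remain open. (i) The leading constants in Theorem 4 differ by a factor of $2$. (ii) Our analysis uses independent indices, and it would be useful to know what holds for a fresh random permutation in each sweep. (iii) Lemma 1 relies on the convexity of $h$, so it gives no guarantee for the $\ell_0$ penalty considered in [22].
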